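# Exact and Noise-Adaptive Distributed Convex Optimization for Stabilizable Linear Multiagent Systems with a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed protocol is constructed that steers identical stabilizable linear agents to an equilibrium minimizing a sum of private convex costs, provided that such a minimizer exists. The agents have no communication channel. Each knows its out-degree in a fixed strongly connected graph and measures its own state and relative states. The dynamics and the measurements are subject to arbitrary perturbations of unknown uniform size $\delta$. Convergence is exact when $\delta=0$, and the states and inputs are bounded for every finite $\delta$. For strictly convex costs and $\delta$ below a freely chosen threshold, the asymptotic error is at most $c\delta$, where $c$ depends only on the agent dynamics. For general convex costs, the same bound holds for the distance to a nearly optimal point. Lower bounds show that the order $\delta$ is optimal and that no exact protocol has a cost-independent bound on the distance to the minimizer for all $\delta$ or for all convex costs. The protocol needs a common clock and growing memory, and no convergence rate is claimed.

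## 1. Introduction

Consensus protocols allow a network of agents to agree on a state through local interaction. In distributed optimization, the agreed state must also minimize a sum of costs, each of which is private to one agent. For physical agents, it is natural to ask for protocols that rely on sensed relative states and need no global parameter of the network.

Adaptive coupling gains are the usual way to meet this requirement. Zhao et al. [1] gave edge-based and node-based adaptive protocols for general linear agents. Liu, Jiang, Zhang, and Mei [2] added damping to the gain dynamics with the aim of improving robustness. Their main result [2, Theorem 7] gives exact convergence without perturbations, on an undirected graph, for gradients that have bounded differences and a form tied to the system matrices. Lin and Ren [3] treated general differentiable convex costs for integrator agents. Unbalanced digraphs were handled in [4, 5] with the help of exchanged auxiliary variables.

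The results on persistent perturbations are of a different kind. In [6, 7], the disagreement caused by bounded measurement errors is estimated, but no cost is optimized. The robust adaptive protocols in [8, 9] achieve approximate synchronization. Bin, Notarnicola, and Parisini [10] showed that the Wang–Elia algorithm is both exact and input-to-state stable for smooth strongly convex problems, whereas gradient tracking is not input-to-state stable. This is the closest robustness result known to us. It requires the transmission of an auxiliary variable, and its error bound depends on the graph and the costs.

With sensing alone, exactness and robustness work against each other. Exact convergence forces the relative states to vanish, so any persistent noise eventually exceeds the only signals that the agents receive. Indeed, an arbitrarily small sensor bias makes the protocols of [2, Theorem 7] and [3] diverge (Section 7). This paper shows that the two properties can nevertheless be combined. Theorem 10 improves [2, Theorem 7] in three ways.

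1. It covers stabilizable agents, arbitrary finite convex costs with a minimizing equilibrium, and strongly connected digraphs with known out-degrees.
2. One protocol is exact without perturbations and keeps the states and inputs bounded under all bounded perturbations. Its asymptotic error tends to zero with their unknown size $\delta$.
3. For strictly convex costs and $\delta$ below a design threshold, the error is at most $c\delta$. The constant $c$ is independent of the graph, the number of agents, the costs, and the threshold.

We know of no earlier protocol based on sensing alone that has the second or the third property, even for single integrators. There is a price that [2] does not pay: the agents share a clock, use growing memory, and compute with their own costs at points other than their current states.

Several ingredients are known. Encoding messages in motion appears in [11, 12]. The underlying iteration combines push-sum [13], inexact Douglas–Rachford splitting [14], and max–min stopping tests [15], and it is scheduled by a variant of Awerbuch's synchronizer [16]. The choice among scales follows Lepskii's principle [17], and layers that tolerate different amounts of corruption were used for bandits in [18]. The lower bounds use scenario splicing in the spirit of [19]. The new step is a rule that couples adjacent scales so that all signaling motion well above the unknown noise level eventually stops.

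Sections 2 and 3 contain the preliminaries and the problem. Section 4 prepares the components, and Section 5 gives the protocol and the main theorem. Section 6 proves the lower bounds, Section 7 presents an example, and Section 8 concludes.

## 2. Notations and Preliminaries

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. The range and the Moore–Penrose inverse of a matrix $X$ are $\operatorname{im}X$ and $X^+$. The mean of $z=(z_1,\dots,z_m)$ is $\bar z$. A map $F$ is firmly nonexpansive if $2F-I$ is nonexpansive. In that case, every fixed point $z^*$ satisfies $\|Fz-z^*\|^2\le\|z-z^*\|^2-\|z-Fz\|^2$ for all $z$.

The sensing graph $G$ is a fixed digraph on $V=\{1,\dots,m\}$ without self-loops. Agent $i$ observes the agents in $N_i$ and is observed by $d_i$ agents.

**Assumption 1.** $G$ is strongly connected, and agent $i$ knows $d_i$.

For a connected undirected graph this is automatic, because $d_i=|N_i|$.

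**Lemma 2** (cf. [13]). *Under Assumption 1, let $A_{ij}=1/(1+d_j)$ for $j\in N_i\cup\{i\}$ and $A_{ij}=0$ otherwise. For $n\ge1$, put*

$$\mu_i=\frac{\sum_j(A^n)_{ij}z_j}{\sum_j(A^n)_{ij}}.$$

*Then $\bar z$ is a convex combination of $\mu_1,\dots,\mu_m$, and $\|\mu_i-\bar z\|\le M_0\theta^n\|z\|$, where $M_0$ and $\theta\in(0,1)$ depend only on $G$.*

*Proof.* The matrix $A$ is column stochastic, so the weights $m^{-1}\sum_j(A^n)_{ij}$ give the convex combination. It is also primitive. By the Perron–Frobenius theorem, $A^n\to\pi\mathbf 1^T$ geometrically for a positive vector $\pi$, which gives the estimate. □

**Lemma 3** (cf. [14]). *Let $F$ be a firmly nonexpansive map of a Euclidean space that has a fixed point. If $\|z^{n+1}-Fz^n\|\le\eta_n(1+\|z^n\|)$ and $\sum_n\eta_n<\infty$, then $z^n$ converges to a fixed point.*

*Proof.* For any fixed point $z^*$,

$$1+\|z^{n+1}-z^*\|\le\bigl(1+(1+\|z^*\|)\eta_n\bigr)\bigl(1+\|z^n-z^*\|\bigr),$$

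so the sequence is bounded. Therefore

$$\|z^{n+1}-z^*\|^2\le\|z^n-z^*\|^2-\|z^n-Fz^n\|^2+O(\eta_n).$$

It follows that $\|z^n-z^*\|$ converges and that $z^n-Fz^n\to0$. Every cluster point is thus a fixed point, and taking one as $z^*$ proves the claim. □

## 3. Problem Formulation

Consider the agents

$$\dot y_i=By_i+Cu_i+w_i,\qquad y_i\in\mathbb R^l,\quad u_i\in\mathbb R^q,\quad i\in V, \tag{1}$$

with the measurements

$$\hat y_i=y_i+\nu_i,\qquad \hat y_{ij}=y_i-y_j+\nu_{ij},\quad j\in N_i. \tag{2}$$

The perturbations are arbitrary measurable functions, and their size is

$$\delta=\sup_{t\ge0}\ \max_{i,j}\{\|w_i(t)\|,\|\nu_i(t)\|,\|\nu_{ij}(t)\|\}.$$

A *protocol* is a deterministic causal rule that produces $u_i$ from $B$, $C$, the time $t$, the number $d_i$, the local cost $h_i$, and the measurements (2) of agent $i$. An agent can compute exactly with its own cost. It has no identifier and knows neither $m$ nor $\delta$.

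Let $E=\{y:By\in\operatorname{im}C\}$ be the subspace of equilibria. The agents are to approach a common solution of

$$\min_{y\in E}\ H(y),\qquad H=\frac1m\sum_{i=1}^m h_i. \tag{3}$$

**Assumption 4.** The pair $(B,C)$ is stabilizable and $C\ne0$.

**Assumption 5.** Each $h_i:\mathbb R^l\to\mathbb R$ is convex, and (3) has a solution.

A point $x\in E$ is called *$\epsilon$-optimal* if

$$H(x)\le H(x')+\epsilon\max\{1,\|x'-x\|\}\qquad\text{for all }x'\in E. \tag{4}$$

*Remark 6.* The restriction to $E$ is necessary. If $w_i=0$, $y_i\to y^*$, and $\zeta^TC=0$, then the derivative of $\zeta^Ty_i$ tends to $\zeta^TBy^*$, which must vanish. Stabilizability is also necessary for $m\ge2$, since an uncontrollable mode of $y_i-y_j$ must decay by itself. If $C=0$, there is nothing to design.

The setting of [2, Theorem 7] is included whenever its optimization problem has a solution. That theorem assumes $QB+B^TQ-QCC^TQ<0$ with $Q>0$, so $B-\frac12CC^TQ$ is Hurwitz. It also assumes $\nabla h_i(y)=K(By+C\psi_i(y))$ with $K$ invertible. Summing over $i$ shows that every unconstrained minimizer of $H$ lies in $E$, so (3) has the same solutions as the unconstrained problem.

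## 4. Tracking and Reference Designs

Since $C\ne0$, the subspace $E$ has positive dimension. Fix an orthonormal basis of $E$ as part of the design, and let $\mathbf e$ be its first vector. Put

$$W=\int_0^1e^{Bs}CC^Te^{B^Ts}\,ds,\qquad \Pi=WW^+,\qquad \Gamma=-C^+B.$$

At each integer time $\tau\ge0$, agent $i$ selects a set point $p=p_i(\tau+1)\in E$ and applies

$$u_i(\tau+s)=\Gamma p-C^Te^{B^T(1-s)}W^+e^B\bigl(\hat y_i(\tau)-p\bigr),\qquad 0\le s<1. \tag{5}$$

**Lemma 7.** *Under Assumption 4, there are constants $c_1,c_2$, depending only on $(B,C)$, such that the following hold whenever $\delta<\infty$.*

*(a) $\|\Pi y_i(\tau)-p_i(\tau)\|\le c_1\delta$ for all integers $\tau\ge1$.*

*(b) If $x\in E$ and $\limsup_\tau\|p_i(\tau)-x\|\le\alpha<\infty$, then $y_i$ and $u_i$ are bounded and*

$$\limsup_{t\to\infty}\bigl(\|y_i(t)-x\|+\|u_i(t)-\Gamma x\|\bigr)\le c_2(\alpha+\delta).$$

*Proof.* The matrix $\Pi$ is the orthogonal projector onto the reachable subspace, which is $B$-invariant and contains $\operatorname{im}C$. Hence $(I-\Pi)B\Pi=0$ and $(I-\Pi)C=0$. By stabilizability, $(I-\Pi)B$ is Hurwitz on $\ker\Pi$. For $p\in E$ we have $(I-\Pi)B(I-\Pi)p=(I-\Pi)Bp=0$, and so $\Pi p=p$. Also $Bp+C\Gamma p=0$.

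Let $\tilde y(s)=y_i(\tau+s)-p$. By (1), (5), and variation of constants,

$$\tilde y(1)=(I-\Pi)e^B\tilde y(0)-\Pi e^B\nu_i(\tau)+\int_0^1e^{B(1-s)}w_i(\tau+s)\,ds.$$

Multiplying by $\Pi$ gives (a) with $c_1=\|e^B\|+\int_0^1\|e^{Bs}\|\,ds$.

The component $(I-\Pi)y_i$ obeys an exponentially stable equation driven only by $(I-\Pi)w_i$. Together with (a), this gives $\limsup_\tau\|y_i(\tau)-x\|\le\alpha+c'\delta$, and hence $\limsup_\tau\|\tilde y(0)\|\le2\alpha+c'\delta$. On each unit interval, variation of constants gives

$$\|\tilde y(s)\|+\|u_i(\tau+s)-\Gamma p\|\le c''(\|\tilde y(0)\|+\delta).$$

Both $c'$ and $c''$ depend only on $(B,C)$, so (b) follows. □

We next define a *reference iteration*, in which the agents are imagined to broadcast finite words without error in synchronous rounds. Section 5 will implement it through motion.

Choose a threshold $\Delta>0$ and a nondecreasing tolerance function $\epsilon:(0,\infty)\to(0,\infty)$. For $k\in\mathbb Z$, put

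$$\Delta_k=2^k\Delta,\qquad \epsilon_k=\epsilon(\Delta_k/2).$$

In the rest of this section, the costs are restricted to $E$, and coordinates refer to the fixed basis. Define

$$\operatorname{prox}_i(z)=\arg\min_{x\in E}\Bigl\{h_i(x)+\tfrac12\|x-z\|^2\Bigr\}.$$

Set $z_i^1=0$ and $x_i^0=0$. Epoch $n=1,2,\dots$ consists of $2n$ rounds and a local update.

**(E1)** Agent $i$ starts from the pair $(z_i^n,1)$. In each of $n$ rounds, it broadcasts its pair divided by $1+d_i$, and replaces its pair by the sum of this share and the shares received. The final ratio of the two entries is $\mu_i^n$, as in Lemma 2.

**(E2)** Agent $i$ starts from the box $\{\mu_i^n\}$. In each of $n$ rounds, it broadcasts its box and replaces it by the smallest axis-parallel box containing it and the boxes received. It *agrees* if, in the last round, all received boxes equal the one it sent. The output $x_i^n$ is the center of the final box, and $\beta_i^n$ is half the length of its diagonal.

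**(E3)** By a fixed rule, agent $i$ rounds $\operatorname{prox}_i(2\mu_i^n-z_i^n)$ to a rational point $\tilde x_i^n$ within distance $2^{-n}$. It sets

$$z_i^{n+1}=z_i^n+\tilde x_i^n-\mu_i^n.$$

All broadcast quantities are rational, so they are finite words. For $v\in E$, define

$$\varphi_i^n(v)=h_i(x_i^n+v)-h_i(x_i^n)-(x_i^n-z_i^n)^Tv.$$

For $k\le0$, agent $i$ *passes test $k$* after epoch $n$ if $n>|k|$, it agrees, and

$$\varphi_i^n(v)\ge\beta_i^n-\epsilon_k\qquad\text{whenever }\|v\|\le1. \tag{6}$$

An agent whose own cost is strictly convex on $E$ also requires

$$\varphi_i^n(v)>\beta_i^n\Delta_k\qquad\text{whenever }\|v\|=\Delta_k. \tag{7}$$

These tests use only local data.

**Lemma 8.** *Under Assumptions 1, 4, and 5, the following hold.*

*(a) There is a solution $y^*$ of (3) such that $x_i^n\to y^*$ for every $i$.*

*(b) For each $k\le0$, every agent passes test $k$ after all sufficiently late epochs.*

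*(c) If all agents pass test $k$ after the same epoch $n$, then all $x_i^n$ equal one $\epsilon_k$-optimal point $x$. If, in addition, every $h_i$ is strictly convex on $E$, then $\|x-y^*\|<\Delta_k$.*

*Proof.* (a) Let

$$(Fz)_i=z_i+\operatorname{prox}_i(2\bar z-z_i)-\bar z.$$

The map $2F-I$ is the composition of the isometry $z\mapsto(2\bar z-z_i)_i$ with the nonexpansive maps $2\operatorname{prox}_i-I$. Thus $F$ is firmly nonexpansive.

A point $z$ is fixed exactly when $\bar z-z_i\in\partial h_i(\bar z)$ for every $i$. These vectors sum to zero, so $\bar z$ then solves (3). Conversely, at a solution $x$, the subdifferential sum rule gives $g_i\in\partial h_i(x)$ with $\sum_i g_i=0$, and $z_i=x-g_i$ is a fixed point.

By Lemma 2,

$$\|z_i^{n+1}-(Fz^n)_i\|\le2^{-n}+3\|\mu_i^n-\bar z^n\|\le2^{-n}+3M_0\theta^n\|z^n\|.$$

Lemma 3 shows that $z^n$ converges to a fixed point $z^*$. Let $y^*$ be its mean. Then $\mu_i^n\to y^*$ for every $i$. Each box in (E2) lies in the bounding box of $\mu_1^n,\dots,\mu_m^n$, so $x_i^n\to y^*$ and $\beta_i^n\to0$.

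(b) After $m-1$ rounds of (E2), all boxes coincide. Hence every agent agrees when $n\ge m$. Uniformly on compact sets, $\varphi_i^n(v)$ converges to

$$h_i(y^*+v)-h_i(y^*)-(y^*-z_i^*)^Tv.$$

This function is nonnegative because $y^*-z_i^*\in\partial h_i(y^*)$. If $h_i$ is strictly convex, it has a positive minimum on the sphere $\|v\|=\Delta_k$. Since $\beta_i^n\to0$, the required inequalities eventually hold.

(c) If all agents agree, strong connectivity implies that they have the same final box, with center $x$ and half-diagonal $\beta$. This box contains every $\mu_i^n$, and so it contains $\bar z^n$ by Lemma 2. Therefore

$$H(x+v)-H(x)=\frac1m\sum_i\varphi_i^n(v)+(x-\bar z^n)^Tv\ \ge\ \frac1m\sum_i\varphi_i^n(v)-\beta\|v\|. \tag{8}$$

By (6), the right side is at least $-\epsilon_k$ for $\|v\|\le1$. Convexity along rays from $x$ then gives (4) with tolerance $\epsilon_k$.

If every agent also verifies (7), then (8) gives $H(x+v)>H(x)$ for $\|v\|=\Delta_k$. Since $H\le H(x)$ on the segment from $x$ to $y^*$, this segment cannot reach that sphere. □

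## 5. Multilevel Adaptive Designs

Let $\kappa=4c_1+9$. A *frame of level $k$* is a time interval $[\tau,\tau+2]$. In it, agent $j$ displays a symbol $\chi\in\{-1,0,1\}$ around a base point $b_j\in E$ by choosing

$$p_j(\tau+1)=b_j,\qquad p_j(\tau+2)=b_j+\chi\kappa\Delta_k\mathbf e. \tag{9}$$

An observer $i$ takes the increment of $\mathbf e^T(\hat y_i-\hat y_{ij})$ from time $\tau+1$ to time $\tau+2$. It divides this increment by $\kappa\Delta_k$ and rounds to the nearest symbol.

Since $\Pi\mathbf e=\mathbf e$, Lemma 7(a) shows that the increment differs from $\chi\kappa\Delta_k$ by at most $(2c_1+4)\delta$. Decoding is therefore correct whenever

$$\delta\le\Delta_k. \tag{10}$$

A level satisfying (10) is called *reliable*. The agents do not know which levels are reliable.

For every level $k$, agent $i$ keeps a separate copy of its part of the reference iteration. Words are written in a fixed prefix-free code over $\{-1,1\}$, and the symbol $0$ means silence. Each copy is initially *idle*. An idle copy *starts* its next round by appending its word to its outgoing queue. It can complete that round, and become idle again, once the corresponding word of every $j\in N_i$ has arrived.

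Let $\xi_i^k$ be the output of the last epoch completed by copy $k$. Its test also refers to that epoch. Before the first epoch is completed, $\xi_i^k=0$ and the test fails. Malformed words and undefined operations are replaced by fixed default values. The analysis uses nothing about unreliable copies except that their outputs lie in $E$.

Time is divided into consecutive *sweeps* $S=1,2,\dots$. Sweep $S$ consists of one frame for each level $S,S-1,\dots,-S$. At its beginning, agent $i$ performs the following steps.

**(P1)** Complete every started round for which all words have arrived.

**(P2)** Declare a *conflict at $k$* if

$$\|\xi_i^k-\xi_i^{k-1}\|>\Delta_k. \tag{11}$$

*Request* level $k$ if there is a conflict at $k$ or at $k+1$, or if $k\le0$ and copy $k$ fails test $k$.

**(P3)** For each idle copy with $|k|\le S$, start the next round if the agent requests level $k$ in this sweep, or if a neighbor's word for that round has arrived.

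**(P4)** Let $k_i$ be the least integer in $[-S,S]$ such that the agent has no conflict at any $k$ with $k_i<k\le S$. Use $b_i=\xi_i^{k_i}$ as the base point throughout the sweep.

In the frame of level $k$, the agent removes and displays the next symbol of queue $k$, or displays $0$ if that queue is empty. It stores the nonzero symbols that it decodes. Only finitely many copies have been started at any time, so the closed loop is well defined for all $t\ge0$.

**Lemma 9.** *Under Assumptions 1 and 4, the copies of a reliable level execute an initial part of the reference iteration, and exactly one of the following occurs.*

*(a) The level stops: all agents complete the same finite number of rounds, and the level has finitely many requests and nonzero symbols.*

*(b) All agents complete infinitely many rounds, and the level is requested infinitely often.*

*A reliable level that is never requested carries no nonzero symbol.*

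*Proof.* Every queued word arrives correctly after finitely many sweeps. Induction on the round number gives the first assertion.

Let $r_i\le\infty$ be the number of rounds that agent $i$ ever starts, and let $r=\min_i r_i$. Every agent completes all rounds up to $r$.

Suppose that $r<\infty$ and $r_i=r$. The copy of agent $i$ is eventually idle forever. By (P3), the agent eventually makes no request for this level, and no $j\in N_i$ ever starts round $r+1$. Thus $r_j=r$ for $j\in N_i$. Strong connectivity extends this to all agents, which gives (a).

Finally, consider the first sweep in which any agent starts a given round. No word of that round has arrived yet, so the start is caused by a request. A copy starts at most one round per sweep. This gives (b) when $r=\infty$, and it also gives the last assertion. □

**Theorem 10.** *Let Assumption 4 hold, and use the protocol (5), (9), (P1)–(P4) with any threshold $\Delta$ and tolerance function $\epsilon$. There is a constant $c$, depending only on $(B,C)$, with the following property.*

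*For every graph and costs satisfying Assumptions 1 and 5, there are a solution $y^*$ of (3) and a bounded function $\omega\ge0$, with $\lim_{\delta\to0}\omega(\delta)=\omega(0)=0$, such that (i)–(iii) hold for all initial states and all perturbations of size $\delta<\infty$.*

*(i) All states and inputs are bounded, and*

$$\limsup_{t\to\infty}\max_i\|y_i(t)-y^*\|\le c\delta+\omega(\delta).$$

*If $\delta=0$, then $y_i(t)\to y^*$ and $u_i(t)\to\Gamma y^*$ for every $i$.*

*(ii) If $0<\delta\le\Delta$, there is an $\epsilon(\delta)$-optimal point $x$ such that*

$$\limsup_{t\to\infty}\max_i\|y_i(t)-x\|\le c\delta.$$

*(iii) If $\delta\le\Delta$ and every $h_i$ is strictly convex on $E$, then*

$$\limsup_{t\to\infty}\max_i\|y_i(t)-y^*\|\le c\delta.$$

*Proof.* Take $y^*$ from Lemma 8, and put

$$M=\sup_{i,n}\|x_i^n\|,\qquad \gamma(k)=\sup\bigl\{\|x_i^n-y^*\|:\ i\in V,\ n\ge\max\{0,-k\}\bigr\}.$$

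These quantities belong to the reference iteration, so they do not depend on the initial states or the perturbations. The number $M$ is finite, the function $\gamma$ is bounded, and $\gamma(k)\to0$ as $k\to-\infty$. Fix any reliable level $k_0$. All levels above it are reliable too.

*Step 1: conflicts above $k_0$ cease.* Let $k>k_0$, and suppose that agent $i$ has a conflict at $k$ in infinitely many sweeps. It then requests both $k$ and $k-1$ infinitely often, so both levels are in case (b) of Lemma 9. By Lemma 8(a), $\xi_i^k$ and $\xi_i^{k-1}$ both tend to $y^*$. This contradicts (11).

Moreover, if $k>k_0$ and $\Delta_k\ge2M$, a conflict at $k$ never occurs. Hence the total number of conflicts above $k_0$ is finite.

*Step 2: signaling above $k_0$ ceases.* Suppose that a level $k>k_0$ is in case (b) of Lemma 9. Conflicts at $k$ and $k+1$ cease by Step 1. If $k\le0$, failures of test $k$ cease by Lemma 8(b). The level is therefore requested only finitely often, a contradiction. Thus every level above $k_0$ stops.

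Among these levels, those with $k>0$ and $\Delta_k\ge2M$ are never requested and remain silent. Only finitely many levels above $k_0$ are left. Hence the total number of nonzero symbols above $k_0$ is finite.

*Step 3: the lower levels have limited influence.* Consider a sweep $S\ge|k_0|$ after all these conflicts and symbols have ceased. In (P4) we then have $k_i\le k_0$, and there is no conflict at $k_i+1,\dots,k_0$. Consequently,

$$\|b_i-\xi_i^{k_0}\|\le\sum_{k\le k_0}\Delta_k=2\Delta_{k_0}.$$

By (9), every set point in this sweep satisfies

$$\|p_i(\tau)-\xi_i^{k_0}\|\le(2+\kappa)\Delta_{k_0}. \tag{12}$$

This holds whatever has been decoded at the lower levels.

*Step 4: the limit at level $k_0$.* By Lemma 9, $\xi_i^{k_0}$ has a limit $\xi_i$. In case (b), $\xi_i=y^*$ for every $i$. In case (a), $\xi_i=x_i^n$ for an index $n$ common to all agents. If case (a) holds and $k_0\le0$, every agent passes test $k_0$ after that epoch, since otherwise it would request the level forever. In particular, $n>|k_0|$. Thus, in all cases,

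$$\|\xi_i-y^*\|\le\gamma(k_0). \tag{13}$$

By (12) and Lemma 7(b), the states and inputs are bounded and

$$\limsup_{t\to\infty}\bigl(\|y_i(t)-\xi_i\|+\|u_i(t)-\Gamma\xi_i\|\bigr)\le c_2\bigl((2+\kappa)\Delta_{k_0}+\delta\bigr). \tag{14}$$

*Step 5: the choice of $k_0$.* If $\delta=0$, every level is reliable. Letting $k_0\to-\infty$ in (13) and (14) gives $y_i\to y^*$ and $u_i\to\Gamma y^*$.

If $\delta>0$, take the least reliable level, so that $\delta\le\Delta_{k_0}<2\delta$. The right side of (14) is then at most $c\delta$, where

$$c=c_2(5+2\kappa).$$

With $\omega(\delta)=\gamma(k_0)$, this proves (i).

If also $\delta\le\Delta$, then $k_0\le0$ and $\epsilon_{k_0}\le\epsilon(\delta)$. By Step 4 and Lemma 8(c), all $\xi_i$ equal one $\epsilon(\delta)$-optimal point $x$, which proves (ii). For strictly convex costs, the same facts give $\|x-y^*\|<\Delta_{k_0}<2\delta$. Increasing $c$ by $2$ proves (iii). □

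*Remark 11.* The protocol adapts the amplitude of the signaling motion, while its feedback gains are fixed in advance. The threshold $\Delta$ creates no error floor: the bounds scale with the actual size $\delta$, and $c$ does not depend on $\Delta$. A larger threshold does produce larger transient motions.

Part (ii) also gives a distance bound when only $H$ is strongly convex on $E$, with unknown modulus $\lambda$. By (4), an $\epsilon$-optimal point lies within $\max\{\sqrt{2\epsilon/\lambda},\,2\epsilon/\lambda\}$ of $y^*$. With $\epsilon(\delta)=e^{-1/\delta}$, the asymptotic error is therefore at most $(c+o(1))\delta$ as $\delta\to0$.

## 6. Limits of Exact Designs

The restrictions in Theorem 10(iii) are needed already for two agents that observe each other. Call a protocol *exact* if, for every pair of costs satisfying Assumption 5, the unperturbed closed loop with zero initial states has a solution in which both states tend to a common solution of (3). Clocks and unlimited memory are allowed.

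**Theorem 12.** *Let Assumption 4 hold, and consider any exact protocol for two agents that observe each other. In each statement below, (3) has a unique solution $y^*$, and "error" means $\limsup_{t\to\infty}\|y_1(t)-y^*\|$ for a suitable closed-loop solution.*

*(a) For any costs with a unique solution and any $\delta>0$, some initial states and perturbations of size at most $\delta$ give an error of at least $\delta/\max\{1,\|B\|\}$.*

*(b) For every $R>0$, some strongly convex quadratic costs and some bounded noise that tends to zero give an error equal to $R$.*

*(c) There is $\delta^*<\infty$ such that, for every $R>0$, some strictly convex costs and some noise of size at most $\delta^*$ give an error of at least $R$.*

*(d) For every $\delta>0$ and $R>0$, some convex costs and some noise of size at most $\delta$ give an error of at least $R$.*

*Proof.* (a) Put $\vartheta=\delta/\max\{1,\|B\|\}$, and take an unperturbed solution tending to $y^*$. Shift both states by $\vartheta\mathbf e$, and set $w_i=-\vartheta B\mathbf e$, $\nu_i=-\vartheta\mathbf e$, and $\nu_{ij}=0$. The measurements are unchanged, and (1) holds with the same inputs. The shifted states tend to $y^*+\vartheta\mathbf e$.

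For the other parts, we splice two unperturbed solutions. Let $(y_1,y_2)$ correspond to the costs $(h_1,h_2)$, and let $(y_1',y_2')$ correspond to $(h_1',h_2')$. Then $(y_1,y_2')$ is a solution for the costs $(h_1,h_2')$ under the perturbations

$$w_i=\nu_i=0,\qquad \nu_{12}=y_2'-y_2,\qquad \nu_{21}=y_1-y_1', \tag{15}$$

because each agent receives the same measurements as before.

All costs below have the form $f(s)+\|y-s\mathbf e\|^2$ with $s=\mathbf e^Ty$, and we list only the scalar functions $f$. For each pair of costs, we fix a convergent unperturbed solution.

(b) Splice the pairs $((s-R)^2,(s+R)^2)$ and $((s+R)^2,(s-R)^2)$. All four trajectories tend to $0$, and so does the noise (15). Both spliced costs are $(s-R)^2$, so $y^*=R\mathbf e$.

(c) For $a\in(0,1)$, consider the pairs $(as+e^{-s},s^2)$ and $(s^2,-as+e^{-s})$. Their trajectories are bounded. Since $(0,1)$ is uncountable, one integer $L$ bounds all four trajectories for infinitely many $a$. Among these values, there are $a>a'$ with arbitrarily small difference.

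Splice the first pair at $a$ with the second pair at $a'$. The states are bounded by $L$, and the noise is bounded by $\delta^*=2L$. The spliced costs sum to $(a-a')s+2e^{-s}$. Its minimizer $\ln(2/(a-a'))$ is arbitrarily large.

(d) Let $f(s)=(\max\{|s|-R-\delta,0\})^2$, and consider the pairs $(f+as,f-as)$ for $a\in(0,1)$. The continuous trajectories that have a limit at infinity form a separable space under the uniform norm. Hence there are $a>a'$ whose solutions are uniformly within $\delta$ of each other.

Splice these two solutions in both orders. In each case, the noise has size at most $\delta$. The spliced sums are $2f\pm(a-a')s$, and their unique minimizers are more than $2R+2\delta$ apart. The two limits of agent 1 are at most $\delta$ apart. At least one of the two errors therefore exceeds $R$. □

*Remark 13.* By (a), Theorem 10(iii) is optimal up to a factor depending only on $(B,C)$. By (b), the supremum in the definition of $\delta$ cannot be replaced by a limit superior. By (c), a cost-independent bound requires a finite threshold. By (d), such a bound on the distance to $y^*$ cannot cover all convex costs, even those with a unique minimizer. This is why Theorem 10(ii) refers to a nearly optimal point.

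## 7. An Example

The following comparison can be solved by hand. Take two scalar agents with $B=-1$, $C=1$, and $h_1(y)=h_2(y)=y^2/2$. The hypotheses of [2, Theorem 7] hold with $K=-1$, $\psi_i=0$, and $Q=1$. For each agent, the protocol of that theorem reads

$$u_i=-g_2\hat y_{ij}-g_1\operatorname{sign}\hat y_{ij},$$

$$\dot g_a=|\hat y_{ij}|^a-\sigma(g_a-\tilde g_a),\qquad \dot{\tilde g}_a=\rho(g_a-\tilde g_a),\qquad a=1,2,$$

where $\sigma,\rho>0$ are the damping parameters.

Give both agents the same initial data, and let the only perturbation be the bias $\nu_{12}=\nu_{21}=\delta>0$. Then $y_1=y_2$ and $\hat y_{ij}=\delta$ for all $t$. The difference $g_a-\tilde g_a$ stays bounded, while $\rho g_a+\sigma\tilde g_a$ has the constant derivative $\rho\delta^a$. Hence

$$\frac{g_a(t)}t\to\frac{\rho\delta^a}{\rho+\sigma}>0.$$

Since $\dot y_i=-y_i-\delta g_2-g_1$, both states tend to $-\infty$, however small $\delta$ is. This does not contradict the noise-free statement in [2], but it shows that the damping does not protect against sensor bias. With the same costs and bias, the single-integrator protocol of [3] gives $\dot y_i=-y_i-t$ and also diverges.

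Under the protocol of Section 5, the states and inputs in this example are bounded for every $\delta$, and $\limsup_{t\to\infty}|y_i(t)|\le c\delta$ for $\delta\le\Delta$.

## 8. Conclusion

Stabilizable linear agents with a common clock can solve distributed convex optimization over their equilibria from sensing alone, exactly in the absence of perturbations and with bounded states and inputs under bounded perturbations of unknown size. For strictly convex costs and perturbations below a freely chosen threshold, the asymptotic error has the optimal order, with a constant independent of the network and the costs. The construction uses growing memory and is not designed for speed. It remains open whether the same guarantees can be obtained without a common clock or with a finite-dimensional continuous controller.
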